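\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\med}{median}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Exact Price of Harmless Disengagement\\ in Linear Shared Control with a Known Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
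Pilot-anchored arbitration is designed so that the automation can be disengaged at any moment. This paper determines how much of the automation's benefit is lost if disengagement must also leave the pilot no worse off, in total, than without assistance. We consider a known stable linear pilot--plant loop with a known reference, and measure benefit as the reduction in integrated workload net of a quadratic charge on assistance. The largest fraction of the benefit that can be guaranteed is exactly $1/\Gamma^2$, where $\Gamma^2$ is the largest factor by which cutting off an assistance signal can increase its deviation energy. For a positive charge, $\Gamma$ has a closed form, and an explicit barrier-based quadratic program attains this fraction. It sees no future commands, yet competes with the best attenuation of the command in hindsight. Knowing all future commands does not improve the guarantee. For a zero charge, no positive fraction can be guaranteed.
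\end{abstract}

\section{Introduction}

Automation can carry a system into a condition whose cost appears only when control returns to the operator~\cite{norman}. Arbitration control barrier functions (ACBFs) address this danger by requiring that zero assistance always be admissible~\cite{acbf}. Uzun and Yildiz~\cite{anchor} anchor these barriers to a model of the unassisted pilot, so that faulty assistance cannot move its own constraints. Their F-16 study shows that the protection is partial and has a cost. A sign-reversed assistant still raises the tracking error by $11.1\%$, while the improvement from the nominal assistant falls from $30.2\%$ to $12.9\%$. Since the unassisted trajectory is available, one can ask for more: whenever the automation is disengaged, its total effect, including the transient it leaves behind, should not be harmful. How much of the benefit of an untrusted assistant survives this requirement?

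The closest guarantees come from online control. Yang et al.~\cite{yang} keep cumulative risk within a factor $1+\lambda$ of a trusted policy, for $\lambda>0$, by reserving against future state mismatch. Xu~\cite{xu} obtains horizon-independent regret against finitely many policies, under strong convexity and bounded trajectory gaps, using unconstrained corrective inputs. Both guarantees permit some harm relative to the baseline. Optimal competitive ratios are known for unconstrained linear-quadratic control with unknown disturbances~\cite{goel}, where they reduce to a Nehari problem~\cite{sabag}. In arbitration, however, the unknown object is the input constraint, because the filter can pass only part of what the assistant offers. Online allocation treats such constraints through prices~\cite{blum,devanur,eghbali}, and asymmetry is known to limit the efficiency of price equilibria~\cite{perakis}. To our knowledge, none of these works determines the optimal guarantee for a dynamical system whose admissible inputs are revealed online.

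This paper determines it for a known linear loop and a known reference. The answer is $1/\Gamma^2$, where $\Gamma$ is the \emph{hand-back gain} of Definition~\ref{def:gain}. When assistance effort has positive weight, Theorem~\ref{thm:main} attains this fraction with a causal filter that outputs the median of three numbers. Theorem~\ref{thm:converse} shows that no harmless filter can guarantee more, even if it knows the whole command in advance. Thus, in the worst case, the entire loss is due to the possibility of disengagement, and ignorance of the assistant costs nothing further. Section~\ref{sec:ext} treats forecast errors, random references, delays, time variation and several inputs. Our method combines primal--dual pricing, as in~\cite{devanur,eghbali}, with the angle between past and future of Helson and Szeg\H{o}~\cite{helson} and with norm-preserving completions~\cite{arveson,parrott,glover}.

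\section{Framework}

\subsection{Linear Shared-Control Dynamics}

We use the loop of~\cite{anchor}. A stable rational plant $\Phi_p(s)$ receives the sum of the pilot command $y_h$ and the scalar assistance $u$. The pilot responds to the tracking error through $\Phi_h(s)=k_p(T_ps+1)/(T_zs+1)$, with $k_p,T_p,T_z>0$. The aggregated dynamics are
\begin{equation}\label{eq:loop}
\dot x=Ax+Bu+B_rr,\qquad y_h=Hx+d_hr,
\end{equation}
where the reference $r$ and its derivative are continuous and bounded.

\begin{assumption}\label{ass:loop}
The matrix $A$ is Hurwitz, and $\Phi_p$ has relative degree two. Hence $HB=0$ and $HAB\ne0$.
\end{assumption}

The workload is $w_p\triangleq y_h^2+\dot y_h^2$. The pilot flies alone until time $0$, when the automation is engaged. Bars denote the baseline, which solves~\eqref{eq:loop} with $u=0$. The deviation $e\triangleq x-\bar x$ satisfies
\begin{equation}\label{eq:dev}
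\dot e=Ae+Bu,\quad e(0)=0,\qquad w_p=|\bar y+Ce|^2,\qquad
\bar y\triangleq\begin{bmatrix}\bar y_h\\ \dot{\bar y}_h\end{bmatrix},\quad
C\triangleq\begin{bmatrix}H\\ HA\end{bmatrix}.
\end{equation}
Fix an effort weight $\varepsilon\ge0$ and define $Gu\triangleq(Ce,\sqrt\varepsilon\,u)$. Norms and inner products of signals are those of $L^2(0,\infty)$, and we call $\norm{Gu}^2$ the deviation energy of $u$. The operator $G$ is bounded and injective, since its transfer function is stable, rational and nonzero.

\subsection{Benefit and Harmless Arbitration}

Disengagement at time $t$ replaces $u$ by $u_t\triangleq u\mathbf 1_{[0,t]}$. The resulting \emph{benefit} is
\begin{equation}\label{eq:benefit}
\beta_t(u)\triangleq\int_0^\infty\bigl(\bar w_p-w_p-\varepsilon u_t^2\bigr)\,ds=-2\ip{q}{u_t}-\norm{Gu_t}^2,
\end{equation}
where $w_p$ is the workload under $u_t$, and
\begin{equation}\label{eq:q}
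q(t)\triangleq\int_0^\infty B^\tr \exp(A^\tr s)\,C^\tr\bar y(t+s)\,ds .
\end{equation}
The integral in~\eqref{eq:benefit} includes the transient after disengagement. Since $\varepsilon\ge0$, the integrated workload falls by at least $\beta_t(u)$.

Let $v$ be the assistant's unfiltered command. It may be any measurable, locally bounded signal.

\begin{definition}
An \emph{attenuation} of $v$ is a measurable signal $u$ with $u(t)$ between $0$ and $v(t)$ for all $t$. It is \emph{harmless} if $\beta_t(u)\ge0$ for all $t$. The \emph{hindsight benefit} $\beta_t^\star$ is the supremum of $\beta_t(w)$ over all attenuations $w$ of $v$. An \emph{arbiter} selects an attenuation without using future values of $v$.
\end{definition}

The quadratic program (QP) of~\cite{anchor} is an arbiter when its admissible assistance set is an interval, because it then projects $v(t)$ onto an interval containing zero. Its output need not be harmless. For example, when the baseline is at rest, any nonzero assistance that it passes has negative benefit.

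\begin{assumption}\label{ass:q}
The value $q(t)$ is available to the arbiter at time $t$.
\end{assumption}

\begin{remark}
The signal $q$ depends on the baseline alone, so the assumption holds if the reference is known. It needs no preview when $r$ is a sum of sinusoids of known frequencies, as in the case study of~\cite{anchor}. In that case~\eqref{eq:q} is a fixed linear function of $\bar x(t)$, $r(t)$ and finitely many derivatives of $r$ at $t$. Section~\ref{sec:forecast} relaxes the assumption.
\end{remark}

\section{Benefit-Preserving Barrier Function Design}\label{sec:design}

\subsection{Hand-Back Gain}

\begin{definition}\label{def:gain}
The \emph{hand-back gain} and the associated fraction are
\begin{equation}\label{eq:gain}
\Gamma\triangleq\sup_{t>0}\ \sup_{0\ne u\in L^2}\frac{\norm{Gu_t}}{\norm{Gu}}\in[1,\infty],\qquad \alpha\triangleq\frac1{\Gamma^2}.
\end{equation}
\end{definition}

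Write $u=u_-+u_+$, with $u_-$ supported before $t$ and $u_+$ after $t$. Minimizing $\norm{Gu}$ over real multiples of $u_+$ gives
\begin{equation}\label{eq:angle}
\alpha=\inf\ \sin^2\angle(Gu_-,Gu_+),
\end{equation}
where the infimum is over $t$ and over nonzero $u_-$ and $u_+$. This is the angle between past and future of~\cite{helson}. Such angles are classically computed from Riccati equations~\cite{desai}, and we derive the form needed here.

Since $e$ stays in the reachable subspace, we restrict $(A,B,C)$ to that subspace for the rest of this section. The signal $q$ remains as defined in~\eqref{eq:q}. For $\varepsilon>0$, let $W$, $X$ and $P$ solve
\begin{subequations}\label{eq:mats}
\begin{align}
A^\tr W+WA+C^\tr C&=0,\label{eq:W}\\
A^\tr X+XA+C^\tr C-\varepsilon^{-1}XBB^\tr X&=0,\label{eq:X}\\
A_cP+PA_c^\tr+\varepsilon^{-1}BB^\tr&=0,\qquad A_c\triangleq A-\varepsilon^{-1}BB^\tr X,\label{eq:P}
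\end{align}
\end{subequations}
where $X\succeq0$ is the stabilizing solution. Controllability gives $P\succ0$. The matrix $Y\triangleq W-X$ satisfies
\begin{equation}\label{eq:Y}
A^\tr Y+YA=-\varepsilon^{-1}XBB^\tr X,
\end{equation}
so $0\preceq Y\preceq W$. Replacing $(u,v,B,q)$ by $(\sqrt\varepsilon u,\sqrt\varepsilon v,B/\sqrt\varepsilon,q/\sqrt\varepsilon)$ normalizes $\varepsilon$ to one. This leaves the benefits, $\Gamma$, $W$, $X$ and $P$ unchanged.

\begin{proposition}\label{prop:gain}
Under Assumption~\ref{ass:loop}, the following hold.
\begin{enumerate}
\item[(i)] If $\varepsilon>0$, then $\Gamma^2=1+\lambda_{\max}(PY)$, and $0<\alpha<1$.
\item[(ii)] If $\varepsilon=0$, then $\Gamma=\infty$.
\item[(iii)] If $\Phi_p$ has no zero on the imaginary axis, then
\[
\alpha=\bigl(1+o(1)\bigr)\frac{2|HAB|}{B^\tr WB}\sqrt\varepsilon\qquad\text{as }\varepsilon\downarrow0.
\]
\end{enumerate}
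\end{proposition}

\begin{proof}
(i) Normalize $\varepsilon=1$ and put $\mu\triangleq u+B^\tr Xe$, so that $\dot e=A_ce+B\mu$. Since $A$ and $A_c$ are Hurwitz, $u\mapsto\mu$ is a bijection of $L^2$. By~\eqref{eq:X}, $u^2+|Ce|^2+\frac{d}{dt}e^\tr Xe=\mu^2$. The free response after time $t$ has energy $e(t)^\tr We(t)$. Therefore
\[
\norm{Gu}^2=\norm\mu^2,\qquad \norm{Gu_t}^2=\norm{\mu_t}^2+e(t)^\tr Ye(t).
\]
For fixed $t$, the supremum of the ratio is $1+\lambda_{\max}(P_tY)$, where $P_t$ is the controllability Gramian of $(A_c,B)$ on $[0,t]$. Since $P_t\uparrow P$, the formula follows. If $Y=0$, then~\eqref{eq:Y} gives $WB=XB=0$, which contradicts $CB\ne0$. Hence $\Gamma>1$.

(ii) Take $u=h^{-1}(\mathbf 1_{(1-h,1)}-\mathbf 1_{(1,1+h)})$ and $t=1$. As $h\downarrow0$, continuity of translation in $L^2$ gives $\norm{Gu}\to0$ and $\norm{Gu_t}^2\to B^\tr WB>0$.

(iii) Let $R(\omega)\triangleq(i\omega I-A)^{-1}B$. Equation~\eqref{eq:X} gives the return-difference identity $\varepsilon|1+\varepsilon^{-1}B^\tr XR|^2=\varepsilon+|CR|^2$. By Parseval's theorem,
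\[
P=\frac1{2\pi}\int_\Reals\frac{RR^*}{\varepsilon+|CR|^2}\,d\omega .
\]
The hypotheses imply $|CR|^2\ge c/(1+\omega^2)$ for some $c>0$. After the substitution $\omega=\sigma/\sqrt\varepsilon$, the integrand of $\sqrt\varepsilon P$ is bounded by a multiple of $1/(\sigma^2+c)$ and converges almost everywhere to $BB^\tr/(\sigma^2+|CB|^2)$. Thus $\sqrt\varepsilon P\to BB^\tr/(2|CB|)$. Since $0\preceq X\preceq W$, \eqref{eq:X} also gives $XB\to0$. Hence $\sqrt\varepsilon\,\lambda_{\max}(PY)\to B^\tr WB/(2|CB|)$, and $|CB|=|HAB|$.
\end{proof}

\subsection{Online Bound on the Hindsight Benefit}

For the rest of Section~\ref{sec:design}, let $\varepsilon>0$ be normalized to one. By~\eqref{eq:W},
\begin{equation}\label{eq:energy}
\norm{Gu_t}^2=\int_0^t\bigl(u^2+2uB^\tr We\bigr)\,ds .
\end{equation}
Define
\[
S\triangleq P^{-1}+Y,\qquad Q\triangleq S^{-1},\qquad E\triangleq(I-QW)B,\qquad g\triangleq1-\alpha .
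\]
Multiply~\eqref{eq:P} by $P^{-1}$ on both sides, add~\eqref{eq:Y}, and use $P^{-1}-X=S-W$. This gives the equivalent identities
\begin{equation}\label{eq:S}
A^\tr S+SA=-(S-W)BB^\tr(S-W),\qquad AQ+QA^\tr+EE^\tr=0 .
\end{equation}
Moreover, $QY=(I+PY)^{-1}PY$, so Proposition~\ref{prop:gain} yields
\begin{equation}\label{eq:g}
\lambda_{\max}(QY)=g>0 .
\end{equation}

The arbiter will add a \emph{price} $\pi$ to the marginal cost $q$. The price is generated from an auxiliary signal $\nu$ by
\begin{equation}\label{eq:price}
\dot\xi=A\xi+E\nu,\quad \xi(0)=0,\qquad \pi=\nu+B^\tr W\xi .
\end{equation}

\begin{lemma}\label{lem:dual}
For all locally square-integrable $\nu$ and $w$, and all $t\ge0$,
\[
2\ip{\pi}{w_t}-\norm{Gw_t}^2\le\norm{\nu_t}^2 .
\]
\end{lemma}

\begin{proof}
Let $e^w$ solve~\eqref{eq:dev} with input $w$. Put $f\triangleq e^w-\xi$ and $\ell\triangleq B^\tr(S-W)f$. Since $SE=(S-W)B$, the first identity in~\eqref{eq:S} gives
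\begin{align*}
\frac{d}{dt}f^\tr Sf&=-\ell^2+2\ell(w-\nu)+2wB^\tr Wf\\
&\le(w-\nu)^2+2wB^\tr Wf=\nu^2-2\pi w+w^2+2wB^\tr We^w .
\end{align*}
Integrate over $[0,t]$ and use $f(0)=0$, $S\succ0$ and~\eqref{eq:energy}.
\end{proof}

\subsection{Price Dynamics}

We now choose $\nu$ so that the applied assistance attains a fraction $\alpha$ of the bound in Lemma~\ref{lem:dual}. The construction adapts the all-pass dilation used in optimal Hankel-norm approximation~\cite{glover,safonov}. Let
\[
d\triangleq e-\xi,\qquad J\triangleq gI-QY .
\]
The matrix $J$ is singular by~\eqref{eq:g}. Given $d\in\range J$ and $u\in\Reals$, define
\begin{equation}\label{eq:nu}
\chi\in\arg\min_{J\chi=d}\ |u-\alpha B^\tr X\chi|,\qquad \nu\triangleq\frac u\alpha+E^\tr Y\chi ,
\end{equation}
taking the minimizer of least norm. This least-squares solution is linear in $(d,u)$. Thus $\nu=k_0u+k^\tr d$ for a scalar $k_0$ and a vector $k$ that can be computed offline. Also define
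\[
V(d)\triangleq\alpha\,(J^\dagger d)^\tr YJ\,(J^\dagger d),
\]
where $J^\dagger$ is the Moore--Penrose pseudoinverse. By~\eqref{eq:g}, the matrix $YJ=Y^{1/2}(gI-Y^{1/2}QY^{1/2})Y^{1/2}$ is symmetric and positive semidefinite. Hence $V\ge0$.

\begin{lemma}\label{lem:primal}
For every locally bounded measurable $u$, the dynamics~\eqref{eq:dev}, \eqref{eq:price} and~\eqref{eq:nu} keep $d$ in $\range J$, and
\begin{equation}\label{eq:diss}
2\pi u-u^2-2uB^\tr We-\alpha\nu^2-\dot V=\frac g\alpha\bigl(u-\alpha B^\tr X\chi\bigr)^2 .
\end{equation}
Moreover, $k_0>0$.
\end{lemma}

\begin{proof}
\textit{Step 1} (Invariance).
Since $SJ=gS-Y$ is symmetric, $\range J$ is the $S$-orthogonal complement of $\ker J$. For $n\in\ker J$ we have $Yn=gSn$ and $n^\tr YQ=gn^\tr$. It therefore suffices to show that $n^\tr Y\dot d=0$ for all such $n$. Using $d=J\chi$ and~\eqref{eq:S},
\[
\dot d=Ad+Bu-E\nu=(gA+QA^\tr Y)\chi+(B-E/\alpha)u .
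\]
Since $n^\tr YE=n^\tr YB-g\,n^\tr WB$, equation~\eqref{eq:Y} gives
\[
n^\tr Y\dot d=g\,n^\tr(YA+A^\tr Y)\chi+\frac g\alpha\,n^\tr(W-Y)Bu
=\frac g\alpha\,(B^\tr Xn)\bigl(u-\alpha B^\tr X\chi\bigr).
\]
This vanishes by the optimality condition for $\chi$ in~\eqref{eq:nu}.

\textit{Step 2} (Dissipation).
By Step~1 and $\chi-J^\dagger d\in\ker J$, we have $\dot V=2\alpha\chi^\tr Y\dot d$. The left side of~\eqref{eq:diss} is therefore
\[
2\nu\bigl(u+\alpha E^\tr Y\chi\bigr)-\alpha\nu^2-u^2-2uB^\tr WJ\chi-2\alpha\chi^\tr Y(AJ\chi+Bu).
\]
The first two terms sum to $\alpha\nu^2=u^2/\alpha+2uE^\tr Y\chi+\alpha(E^\tr Y\chi)^2$. The total coefficient of $u^2$ is then $1/\alpha-1=g/\alpha$. The mixed term is
\[
2u\bigl(E^\tr Y-B^\tr WJ-\alpha B^\tr Y\bigr)\chi=2gu\,B^\tr(Y-W)\chi=-2gu\,B^\tr X\chi .
\]
By~\eqref{eq:S} and~\eqref{eq:Y}, the remaining term is
\[
\alpha\chi^\tr\bigl[Y(EE^\tr+AQ+QA^\tr)Y-g(YA+A^\tr Y)\bigr]\chi=\alpha g\,(B^\tr X\chi)^2 .
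\]
These three terms sum to the right side of~\eqref{eq:diss}.

\textit{Step 3} (Feedthrough).
At $d=0$ and $u=1$ we have $\dot V=0$, so~\eqref{eq:diss} gives $2k_0-1-\alpha k_0^2\ge0$. Hence $k_0>0$.
\end{proof}

\subsection{Quadratic Program (QP) with a Benefit Barrier}

Augment the state with $\beta_t(u)$ and with
\[
U_t\triangleq\int_0^t\bigl(\nu^2-2u(q+\pi)\bigr)\,ds ,
\]
and define the \emph{benefit barrier} $b\triangleq\beta_t(u)-\alpha U_t-V(d)$. Equations~\eqref{eq:benefit}, \eqref{eq:energy} and~\eqref{eq:diss} give
\begin{equation}\label{eq:bdot}
\dot b=-2g\,u(q+\pi)+\frac g\alpha\bigl(u-\alpha B^\tr X\chi\bigr)^2 .
\end{equation}
In particular, $\dot b\ge0$ at $u=0$, so $b$ satisfies the ACBF condition of~\cite{acbf,anchor}. The filter solves
\begin{equation}\label{eq:qp}
\min_{u\in\Reals}\ (u-v)^2\quad\text{s.t.}\quad u\,(q+\pi)\le0 .
\end{equation}
Here $q+\pi=k_0(u-u^\circ)$, where $u^\circ$ is given below. The constraint thus confines $u$ to the interval between $0$ and $u^\circ$. The QP is always feasible, and its solution is
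\begin{equation}\label{eq:median}
u=\med\{0,\;v,\;u^\circ\},\qquad u^\circ\triangleq-\frac{q+k^\tr d+B^\tr W\xi}{k_0}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:loop} and~\ref{ass:q} hold, and let $\varepsilon>0$. For every command $v$, the filter~\eqref{eq:median} has a unique solution on $[0,\infty)$ and is an arbiter. Its output satisfies
\begin{equation}\label{eq:main}
\beta_t(u)\ \ge\ \frac{\beta_t^\star}{\Gamma^2}\ \ge\ \frac1{\Gamma^2}\max_{0\le s\le t}\beta_s(v)\ \ge\ 0\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
The median is globally Lipschitz in $(d,\xi)$, measurable in time and bounded by $|v|$. Together with Lemma~\ref{lem:primal}, this gives a unique global solution, which depends causally on $(q,v)$.

By symmetry of the median, $u$ is also the projection of $u^\circ$ onto the interval between $0$ and $v$. Hence $u$ is an attenuation, and $(q+\pi)(w-u)\ge0$ at all times for every attenuation $w$. Lemma~\ref{lem:dual} then gives
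\[
\beta_t(w)=-2\ip{q+\pi}{w_t}+2\ip\pi{w_t}-\norm{Gw_t}^2\le-2\ip{q+\pi}{u_t}+\norm{\nu_t}^2=U_t .
\]
Thus $\beta_t^\star\le U_t$. By~\eqref{eq:bdot} and~\eqref{eq:qp}, $\dot b\ge0$. Since $b(0)=0$ and $V\ge0$, we obtain $\beta_t(u)\ge\alpha U_t\ge\alpha\beta_t^\star$. The other inequalities hold because each truncation $v_s$ is an attenuation and $\beta_0(v)=0$.
\end{proof}

The middle term of~\eqref{eq:main} never decreases. An assistant that helps for a while and then fails therefore cannot take back the guaranteed share of its earlier benefit.

\begin{remark}
The filter can be placed after the QP of~\cite{anchor}, with $v$ the output of that QP. The workload and deviation constraints there are affine in the assistance, so $u$ satisfies them whenever $0$ and $v$ do. If $v$ is produced by feedback, \eqref{eq:main} refers to the command signal actually issued. To compare with an assistant's unfiltered closed loop, one generates $v$ by running that assistant on its own copy of~\eqref{eq:loop}.
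\end{remark}

\section{Optimality of the Guaranteed Fraction}

The converse uses a command whose first part is useful only if its second part is also delivered. We first check that the required marginal cost arises from a reference.

\begin{lemma}\label{lem:rich}
Under Assumption~\ref{ass:loop}, every smooth function on $[0,T]$ is the restriction of the signal $q$ generated, from rest, by some $r\in C_c^\infty(-1,T+1)$. The reference can be chosen so that $q$ also vanishes outside $(-1,T+1)$.
\end{lemma}

\begin{proof}
Let $L\triangleq\Phi_h/(1+\Phi_p\Phi_h)$. The transfer functions from $r$ and from $u$ to $y_h$ are $L$ and $-L\Phi_p$. By~\eqref{eq:q}, the map $r\mapsto q$ is the Fourier multiplier $-(1-s^2)L(s)L(-s)\Phi_p(-s)$, evaluated at $s=i\omega$. This is a nonzero ratio $p_1(s)/p_2(s)$ of real polynomials, and $p_2$ has no imaginary root. Solve the differential equation that equates $p_1(d/dt)\phi$ with the given function on $[0,T]$. Extend $\phi$ to an element of $C_c^\infty(-1,T+1)$, and take $r=p_2(d/dt)\phi$. Then $q=p_1(d/dt)\phi$.
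\end{proof}

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:loop} hold, let $\varepsilon\ge0$, and let $\alpha'>1/\Gamma^2$.
\begin{enumerate}
\item[(i)] There are a smooth reference, a bounded command $v$ and a time $T$, with $\beta_T(v)>0$, such that every harmless attenuation $u$ satisfies $\beta_T(u)<\alpha'\beta_T(v)$.
\item[(ii)] Fix any positive bounds on $|r|$, $|\dot r|$ and $|v|$, and any constant $c$. No arbiter, even a randomized one that knows the reference, satisfies $\Ex\beta_t(u)\ge\alpha'\beta_t^\star-c$ for all $t$ and all $r,v$ within these bounds.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1} (One maneuver).
By~\eqref{eq:angle} and density, there are bounded nonzero signals $v_-$ and $v_+$, supported in $[0,\tau]$ and $[\tau,T]$, such that $\alpha_0\triangleq\sin^2\angle(Gv_-,Gv_+)<\alpha'$. Injectivity of $G$ gives $\alpha_0>0$. Multiply $v_-$ by the real number that minimizes $\norm{Gv}$, where $v\triangleq v_-+v_+$. Then scale both parts so that
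\[
\norm{Gv}=1,\qquad \norm{Gv_+}^2=1/\alpha_0 .
\]
Consider first the marginal cost $q=-\alpha_0\mathbf 1_{(\tau,T)}G^*Gv_+$. It gives $\beta_T(v)=1$. For an attenuation $u=u_-+u_+$, put $m\triangleq\norm{Gu_-}$. Then $\beta_\tau(u)=-m^2$, and
\[
\beta_T(u)=2\alpha_0\ip{Gv_+}{Gu}-\norm{Gu}^2-2\alpha_0\ip{Gv_+}{Gu_-}\le\alpha_0+2m .
\]
Given $\delta>0$, replace $q$ by an element of $C_c^\infty(\tau,T)$ within $L^2$ distance $\delta/(2\norm v)$, and realize it on $[0,T]$ by Lemma~\ref{lem:rich}. Since $|u|\le|v|$, every attenuation satisfies
\begin{equation}\label{eq:round}
\beta_\tau(u)=-m^2,\qquad \beta_T(u)\le\alpha_0+\delta+2m,\qquad \beta_T(v)\ge1-\delta .
\end{equation}
Harmlessness forces $m=0$. Taking $\delta$ small proves~(i).

\textit{Step 2} (Repeated maneuvers).
Repeat this reference $N$ times with period $T_1>T+2$. In each round, issue $v_-$. Follow it by $v_+$ with probability $p\in(0,1)$ and by zero otherwise, independently across rounds.

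The benefit of an attenuation at time $NT_1$ is the sum of its benefits in the separate rounds, minus the cross terms $2\sum_{i<j}\ip{Gu^i}{Gu^j}$, where $u^j$ is its part in round $j$. These parts are uniformly bounded and $A$ is Hurwitz. We can therefore choose $T_1$, independently of $N$, so that the cross terms total at most $Np\delta$ in absolute value.

In each round, the arbiter's value of $m$ is independent of whether $v_+$ follows. By~\eqref{eq:round}, its expected benefit from that round is at most
\[
\max_{m\ge0}\bigl[-(1-p)m^2+p(\alpha_0+\delta+2m)\bigr]=p(\alpha_0+\delta)+\frac{p^2}{1-p}.
\]
In hindsight, one can pass exactly the completed rounds, so $\Ex\beta^\star_{NT_1}\ge Np(1-2\delta)$. Consequently,
\[
\Ex\bigl[\alpha'\beta^\star_{NT_1}-\beta_{NT_1}(u)\bigr]\ge Np\Bigl[\alpha'(1-2\delta)-\alpha_0-2\delta-\frac p{1-p}\Bigr].
\]
The bracket on the right is positive for small $\delta$ and $p$. Scaling $r$ and $v$ by a common factor, independent of $N$, meets the amplitude bounds and multiplies this estimate by the square of that factor. For large $N$ it exceeds $c$. Some realization of the command then violates the guarantee, proving~(ii).
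\end{proof}

Part~(i) places no causality restriction on $u$. Together with Theorem~\ref{thm:main}, it identifies $1/\Gamma^2$ as the optimal fraction both with and without knowledge of future commands. Part~(ii) shows that, against the hindsight benefit, a fixed harm allowance does not raise the fraction. For the pure workload cost $\varepsilon=0$, Proposition~\ref{prop:gain} shows that the optimal fraction is zero.

\section{Extensions}\label{sec:ext}

\subsection{Forecast Errors and Random References}\label{sec:forecast}

The proof of Theorem~\ref{thm:main} uses no property of $q$ beyond local boundedness and measurability. The filter can therefore be run on a forecast.

\begin{proposition}\label{prop:forecast}
Let Assumption~\ref{ass:loop} hold and let $\varepsilon>0$. Run~\eqref{eq:median} with a locally bounded measurable forecast $\hat q$ in place of $q$.
\begin{enumerate}
\item[(i)] With $\Delta_t^2\triangleq\varepsilon^{-1}\int_0^t(q-\hat q)^2ds$, every $\theta\in(0,1]$ satisfies
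\[
\beta_t(u)\ge(1-\theta)^2\alpha\beta_t^\star-\frac{5\Delta_t^2}{\theta\alpha}.
\]
\item[(ii)] Suppose that $q$ and $v$ are uniformly bounded random signals, that $v$ and $\hat q$ are progressively measurable for a filtration $(\mathcal F_t)$, and that $\hat q(t)=\Ex[q(t)\mid\mathcal F_t]$. Then $\Ex\beta_\tau(u)\ge\alpha\,\Ex\beta_\tau(w)$ for every bounded stopping time $\tau$ and every progressively measurable attenuation $w$. In particular, $\Ex\beta_\tau(u)\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\hat\beta$ denote~\eqref{eq:benefit} with $\hat q$ in place of $q$. Then $\hat\beta_t(u)\ge\alpha\hat\beta_t(w)$ for every attenuation $w$.

(i) Normalize $\varepsilon=1$. For every $w$, we have $|\beta_t(w)-\hat\beta_t(w)|\le2\Delta_t\norm{Gw_t}$. Lemma~\ref{lem:dual}, applied to multiples of $u$, gives $\ip\pi{u_t}\le\norm{\nu_t}\norm{Gu_t}$. Integrating~\eqref{eq:diss} gives $2\ip\pi{u_t}\ge\norm{Gu_t}^2$. Hence
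\[
\hat\beta_t(u)\ge\alpha U_t\ge\alpha\norm{\nu_t}^2\ge\tfrac\alpha4\norm{Gu_t}^2 .
\]
Completing the square yields $\beta_t(u)\ge(1-\theta)\hat\beta_t(u)-4\Delta_t^2/(\theta\alpha)$. For any attenuation $w$, the signal $(1-\theta)w$ is also an attenuation, and
\[
\hat\beta_t\bigl((1-\theta)w\bigr)=(1-\theta)\bigl[\hat\beta_t(w)+\theta\norm{Gw_t}^2\bigr]\ge(1-\theta)\bigl[\beta_t(w)-\Delta_t^2/\theta\bigr].
\]
Combining these inequalities and using $\alpha\le1$ proves~(i).

(ii) The signal $w\mathbf 1_{[0,\tau]}$ is bounded and adapted. Fubini's theorem and conditioning give $\Ex\beta_\tau(w)=\Ex\hat\beta_\tau(w)$. The same holds for $u$, so the claim follows by taking expectations.
\end{proof}

\subsection{Delays, Time Variation and Several Inputs}

The fraction $1/\Gamma^2$ does not rely on a finite-dimensional model. We use the block form of Arveson's distance formula~\cite{arveson}, which also follows by repeated use of Parrott's theorem~\cite{parrott}. It concerns an operator matrix $(M_{ij})_{0\le i,j\le N}$ between two orthogonal sums of Hilbert spaces, whose entries are prescribed for $i<j$. The other entries can be chosen so that the norm of the matrix equals $\max_{1\le l\le N}\norm{(M_{ij})_{i<l\le j}}$.

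\begin{theorem}\label{thm:general}
Let $G$ be a bounded linear map from $L^2((0,\infty);\Reals^{n_u})$ to a real Hilbert space, with $\norm{Gu}\ge c\norm u$ for some $c>0$. Define $\Gamma$ by~\eqref{eq:gain}, and $\beta_t$ by the last expression in~\eqref{eq:benefit}, with $q$ locally square-integrable. Suppose that $q(t)$ and a closed convex set $\mathcal U(t)\ni0$ are revealed at time $t$. Then there is a causal rule, with $u(t)\in\mathcal U(t)$ almost everywhere, such that
\[
\beta_t(u)\ge\beta_t(w)/\Gamma^2
\]
for all $t$ and all locally square-integrable selections $w$ of $\mathcal U$. No larger fraction holds for all $q$ and $\mathcal U$.
\end{theorem}

\begin{proof}
\textit{Step 1} (Causal price).
Equip $L^2$ with the equivalent inner product $(u,w)_G\triangleq\ip{Gu}{Gw}$. The hypotheses give $\alpha>0$. Let $\mathcal H_t^-$ and $\mathcal H_t^+$ be the subspaces of signals supported before and after $t$. By~\eqref{eq:angle}, the cosine of their angle is at most $\sqrt{1-\alpha}$.

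Given $t_1<\dots<t_N$, decompose the domain orthogonally along the decreasing chain $\mathcal H_{t_l}^+$, and the range along the increasing chain $\mathcal H_{t_l}^-$. Prescribe the entries with $i<j$ to be those of the identity. The $l$th rectangle is the orthogonal projection onto $\mathcal H_{t_l}^-$ restricted to $\mathcal H_{t_l}^+$. The distance formula therefore gives an operator $M$ with
\begin{equation}\label{eq:M}
\norm M_G\le\sqrt{1-\alpha},\qquad (Mu,w)_G=(u,w)_G\quad\text{for }u\in\mathcal H_t^+,\ w\in\mathcal H_t^-,
\end{equation}
for $t=t_1,\dots,t_N$. These conditions are closed in the weak operator topology, in which the norm ball is compact. Hence one operator $M$ satisfies~\eqref{eq:M} for all $t$.

Define $K\triangleq\alpha^{-1}G^*G(I-M)$. By~\eqref{eq:M}, $K$ is causal. With $y\triangleq\alpha^{-1}(I-M)u$, we have $\ip{Ku}w=(y,w)_G$. Expanding $\norm{u-\alpha y}_G^2\le(1-\alpha)\norm u_G^2$ and $\norm{y-w}_G^2\ge0$ gives
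\begin{equation}\label{eq:K}
2\ip{Ku}u-\norm{Gu}^2\ \ge\ \alpha\norm y_G^2\ \ge\ \alpha\bigl(2\ip{Ku}w-\norm{Gw}^2\bigr)\qquad\text{for all }u,w .
\end{equation}

\textit{Step 2} (Arbiter).
The square-integrable selections of $\mathcal U$ supported in $[0,t]$ form a closed convex set $\mathcal C_t\ni0$. By~\eqref{eq:K}, the bounded form $\ip{Ku}w$ is coercive. The Lions--Stampacchia theorem~\cite{lions} thus gives a unique $u^{(t)}\in\mathcal C_t$ such that
\[
\ip{q+Ku^{(t)}}{w-u^{(t)}}\ge0\qquad\text{for all }w\in\mathcal C_t .
\]
For $s<t$, test with signals that agree with $u^{(t)}$ after $s$. Since $K$ is causal, the truncation of $u^{(t)}$ at $s$ solves the problem for $s$. By uniqueness, the solutions are truncations of a single signal $u$, which depends causally on the data.

\textit{Step 3} (Guarantee).
Let $\sigma\triangleq-2\ip{q+Ku_t}{u_t}$. Testing with $w=0$ shows that $\sigma\ge0$. For $w\in\mathcal C_t$,
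\[
\beta_t(u)=\sigma+2\ip{Ku_t}{u_t}-\norm{Gu_t}^2,\qquad \beta_t(w)\le\sigma+2\ip{Ku_t}w-\norm{Gw}^2 .
\]
Now~\eqref{eq:K} gives $\beta_t(u)\ge\alpha\beta_t(w)$. Optimality follows from Step~1 of Theorem~\ref{thm:converse}, with $\mathcal U(t)$ the segment from $0$ to $v(t)$. Lemma~\ref{lem:rich} is not needed there, since $q$ is now arbitrary.
\end{proof}

\section{Case Study: A Second-Order Tracking Loop}

Consider a pure-gain pilot $k_p$, obtained by setting $T_p=T_z$, and the plant
\[
\Phi_p(s)=\frac1{s^2+(1+a)s+a-k_p},\qquad 0<k_p<a .
\]
The transfer function from $u$ to $y_h$ is $-k_p/((s+1)(s+a))$, so $|G(i\omega)|^2=\varepsilon+k_p^2/(\omega^2+a^2)$. The benefit depends only on $q$ and on the deviation energy. We may therefore carry out the design on the scalar model $\dot e=-ae+u$ with $C=k_p$.

With $a_\varepsilon\triangleq\sqrt{a^2+k_p^2/\varepsilon}$, the solutions of~\eqref{eq:mats} are $W=k_p^2/(2a)$, $X=\varepsilon(a_\varepsilon-a)$ and $P=1/(2\varepsilon a_\varepsilon)$. Here $J=0$, so $\xi=e$ and $k_0=(a+a_\varepsilon)/(2a)$. In the original units,
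\begin{equation}\label{eq:example}
\frac1{\Gamma^2}=\frac{4aa_\varepsilon}{(a+a_\varepsilon)^2},\qquad
u=\med\Bigl\{0,\ v,\ -\frac{2a}{a+a_\varepsilon}\cdot\frac{q+We}{\varepsilon}\Bigr\}.
\end{equation}
The input $-(q+We)/\varepsilon$ maximizes the instantaneous growth of the benefit. The arbiter admits at most a fixed fraction $2a/(a+a_\varepsilon)$ of it. Table~\ref{tab:example} evaluates these formulas. As assistance becomes cheaper, a command can rely more on later inputs to cancel earlier ones, and less of its benefit can be secured against disengagement.

\begin{table}[ht]
\centering
\caption{Values from~\eqref{eq:example} for $k_p=3$ and $a=4$.}\label{tab:example}
\begin{tabular}{lcccc}
\toprule
Effort weight $\varepsilon$ & $1$ & $0.1$ & $0.01$ & $0.001$\\
\midrule
Optimal fraction $1/\Gamma^2$ & $0.988$ & $0.806$ & $0.412$ & $0.155$\\
Input fraction $2a/(a+a_\varepsilon)$ & $0.889$ & $0.560$ & $0.233$ & $0.081$\\
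\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For a known linear pilot--plant loop with a known reference and quadratic cost, the largest fraction of an assistant's benefit that can be guaranteed under harmless disengagement is $1/\Gamma^2$. When assistance effort has positive weight, a scalar barrier-based QP attains this fraction at every disengagement time, against every attenuation of the command. The guarantee concerns integrated workload, so it complements the pointwise envelopes of pilot-anchored arbitration. Nonlinear loops, errors in the deviation model, and advance notice of disengagement remain open.

\end{document}
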